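# A FASTER RATIO-TWO HEURISTIC FOR THE WEIGHTED p-CENTRE PROBLEM

Claude

*Autonomous unpublished manuscript*

We give a deterministic heuristic which chooses $p$ centres for $n$ weighted points in any metric space, with objective value at most twice the optimum. It uses
$$O\big(\min\{np^2\log n,\ n^{3/2}(p\log n)^{1/2}+np\log n\}\big)$$
distance evaluations and arithmetic steps, which is $o(n^2)$ whenever $p=o(n/\log n)$. The ratio 2 holds even against the usual packing lower bound on the optimum. Among deterministic algorithms with this stronger guarantee, we show that the running time is optimal to within a constant factor for $12\le p\le n^{1/5}$.

*p-centre problem * heuristic solution * distance evaluations*

## 1. Introduction

Let $V$ be a set of $n$ points in a metric space $(X,d)$, let each $v\in V$ have a weight $w(v)>0$, and let $1\le p<n$. The weighted $p$-centre problem asks for a set $S\subseteq X$ of at most $p$ points minimizing
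$$F(S)=\max_{v\in V}\ \min_{s\in S}\ w(v)d(v,s).$$
Denote the optimal value by $F_0$. We count a distance evaluation, an arithmetic operation or a comparison as one step. Logarithms are to base 2.

Dyer and Frieze [3] obtained $F(S)\le\min(3,1+\alpha)F_0$ in $O(np)$ steps, where $\alpha$ is the ratio of the largest weight to the smallest. Plesník [10,11] reduced the ratio to 2, which cannot be improved in polynomial time unless P = NP [7]. His method searches among all the weighted distances, and a careful implementation takes $O(n^2+np\log n)$ steps. We know of no earlier subquadratic bound for ratio 2 with arbitrary weights and distances.

The standard way to prove such guarantees is to exhibit $p+1$ well separated points. Write $\rho(v)=1/w(v)$, and define
$$\lambda(u,v)=\frac{d(u,v)}{\rho(u)+\rho(v)},\qquad L=\max_{I\subseteq V,\ |I|=p+1}\ \ \min_{u\ne v\in I}\lambda(u,v).$$
We call $L$ the *packing bound*. In any solution $S$, two points $u,v$ of $I$ share a nearest centre, so $d(u,v)\le(\rho(u)+\rho(v))F(S)$. Hence $L\le F_0$.

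In Section 2 we find $S\subseteq V$ with $F(S)\le2L$ in the time stated in the abstract. This time is $O(n\log n)$ for fixed $p$, and is never worse than $O(n^2+np\log n)$. The idea is to run Plesník's test for a whole interval of thresholds at once, and to look ahead only through a short block of points.

The heuristic is slower than that of [3]. In Section 3 we show that this is unavoidable for deterministic algorithms which guarantee $F(S)\le 2L$: they need $\Omega(np^2\log n)$ distance evaluations when $12\le p\le n^{1/5}$. This lower bound concerns guarantees relative to $L$. We do not prove it for algorithms which guarantee only $F(S)\le2F_0$.

## 2. A p-centre heuristic with ratio two

Order the points $u_1,\dots,u_n$ by nonincreasing weight, breaking ties in a fixed way. The following test, for a threshold $t\ge0$, is due to Plesník [10].

**Test $G(t)$.** Choose $u_1$. Examine $u_2,u_3,\dots$ in turn, and choose $v$ if $w(v)d(v,u)>t$ for every $u$ already chosen. If $p+1$ points are chosen, stop and *reject* $t$. Otherwise *accept* $t$.

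The test takes $O(np)$ steps. If it accepts, the chosen set has $F\le t$. If it chooses $u$ before $v$, then $\rho(u)\le\rho(v)$, and so
$$2\lambda(u,v)\ge w(v)d(u,v)>t. \tag{2.1}$$
We do not assume that acceptance is monotone in $t$.

We maintain numbers $a<b$ and a set $S$ such that
$$a\text{ is rejected},\qquad |S|\le p,\qquad F(S)\le b. \tag{2.2}$$
To *narrow* on a list $A$ of numbers, repeat the following until no member of $A$ lies in the open interval $(a,b)$. Discard the members outside $(a,b)$, and run $G(t)$ for a median $t$ of the rest. If $t$ is rejected, set $a\leftarrow t$. Otherwise set $b\leftarrow t$ and let $S$ be the set chosen by the test.

Narrowing preserves (2.2) and $a<b$. Each test removes at least half of the list. Thus, with linear-time selection [2], narrowing on at most $n^2$ numbers takes $O(|A|+np\log n)$ steps.

**Heuristic $H$**

(0) Sort the points. Set $B\leftarrow\lceil(np\log n)^{1/2}\rceil$ and $I\leftarrow S\leftarrow\{u_1\}$. Set $D(v)\leftarrow w(v)d(v,u_1)$ for $v\in V$, and set $a\leftarrow0$, $b\leftarrow\max_v D(v)$.

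(1) While $|I|\le p$, perform the following *round*.

- Narrow on the numbers $D(v)$, $v\in V$.
- Let $P$ consist of the first $B$ points with $D(v)>a$, or all of them if there are fewer.
- Narrow on the numbers $w(v)d(v,u)$, $u,v\in P$.
- Take each $v\in P$ in order. If $D(v)>a$ and $|I|\le p$, add $v$ to $I$ and set $D(x)\leftarrow\min\{D(x),w(x)d(x,v)\}$ for all $x\in V$.

(2) Return $S$.

**Theorem 1.** *Heuristic $H$ returns a set $S\subseteq V$ of at most $p$ points with $F(S)\le2L\le2F_0$. It takes*
$$O\big(\min\{np^2\log n,\ n^{3/2}(p\log n)^{1/2}+np\log n\}\big)$$
*steps.*

**Proof.** At all times $D(v)=\min_{u\in I}w(v)d(v,u)$. We claim that the following holds between rounds.

(∗) There is an index $i$ such that, for every $t\in[a,b)$, the test $G(t)$ has chosen exactly $I$ after examining $u_1,\dots,u_i$.

Initially (∗) holds with $i=1$, and narrowing cannot destroy it. Consider a round. Taking $t=a$ in (∗) shows that $D(u_j)\le a$ for $j\le i$. Thus all points of $P$ come after $u_i$. Also $P\neq\emptyset$, since $a$ is rejected and so $G(a)$ must choose another point.

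After the two narrowings, none of the numbers $D(v)$ with $v\in V$, or $w(v)d(v,u)$ with $u,v\in P$, lies in $(a,b)$. Therefore each of them exceeds a given $t\in[a,b)$ if and only if it exceeds $a$. The same is true of any minimum of these numbers.

Now follow $G(t)$ from $u_{i+1}$ to the last point of $P$, or until it stops. It passes over the points outside $P$, since these have $D(v)\le a$. On $P$ it makes the same choices as the round. This proves (∗).

The first point of $P$ has $D(v)\ge b$ after the first narrowing, and hence after the second. It is therefore added to $I$, so there are at most $p$ rounds. At the end $|I|=p+1$. By (∗) and (2.1), distinct $u,v\in I$ satisfy $2\lambda(u,v)>t$ for every $t\in[a,b)$. Consequently
$$F(S)\le b\le2\min_{u\ne v\in I}\lambda(u,v)\le2L.$$

After any round except the last, all points of its block $P$ have $D(v)\le a$, and they never appear in another block. That block must have $B$ points, since otherwise the next would be empty. So there are also at most $\lceil n/B\rceil$ rounds. A round takes $O(B^2+np\log n)=O(np\log n)$ steps, and Step (0) takes $O(n\log n)$. The total is $O(np\log n\cdot\min\{p,\lceil n/B\rceil\})$, as required. ∎

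For comparison, we record the routine way of obtaining ratio $2+\varepsilon$, for $0<\varepsilon\le\frac12$. The heuristic of [3] starts with a heaviest point $v_1$. It then repeatedly takes a point $v_i$ whose weighted distance $R_i$ from the earlier ones is largest. The values $R_i$ do not increase, and its solution has value $R=R_{p+1}$.

The analysis in [3] in fact gives $R\le3L$. Indeed, for $i<j\le p+1$,
$$d(v_i,v_j)\ge R\rho(v_j),\qquad d(v_i,v_j)\ge R(\rho(v_i)-\rho(v_j)).$$
The second inequality is trivial unless $\rho(v_i)>\rho(v_j)$. In that case $i>1$, and some centre preceding $v_i$ is within $R_i\rho(v_j)$ of $v_j$ and at least $R_i\rho(v_i)$ from $v_i$. Adding twice the first inequality to the second gives $3\lambda(v_i,v_j)\ge R$.

Now start from this solution, with $a=2R/3$ and $b=R$, and bisect $[a,b]$ using $G$. By (2.1) we keep $a\le2L$, and we keep a solution of value at most $b$. After $i$ tests, $b-a\le2^{-i}L$. No sorting is needed, because each next choice of $G(t)$ can be found by one pass over $V$. Thus
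$$F(S)\le(2+\varepsilon)L\quad\text{is attainable in }O(np\log(1/\varepsilon))\text{ steps.}\tag{2.3}$$

## 3. Tightness of the time bounds

In this section an algorithm is given $n$, $p$ and the weights. It may *query* distances between points of $V$, and must return $S\subseteq V$ with $|S|\le p$. Only queries are counted.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for all sufficiently large $n$ and $12\le p\le n^{1/5}$, even for instances with $\alpha\le1.1$.*

*(a) A deterministic algorithm which guarantees $F(S)\le2L$ makes at least $cnp^2\log n$ queries in the worst case.*

*(b) If $p\ge96$ and $0<\varepsilon\le2^{-120}$, a deterministic algorithm which guarantees $F(S)\le(2+\varepsilon)L$ makes at least $cnp\min\{p,\log(1/\varepsilon)\}$ queries in the worst case.*

Within this class of algorithms and these ranges, Theorem 1 is therefore optimal, and so is (2.3) when $\varepsilon\ge2^{-p}$.

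Both parts follow from one construction. For integers $m\ge2$ and $1\le k\le p/12$, put
$$Q=\tfrac14npk\log m,\qquad h=\lceil\sqrt Q\,\rceil,\qquad \eta_\ell=\frac{8^{-m\ell}}{300k}\quad(0\le\ell\le k).$$

**Lemma.** *Suppose that*
$$16p(m+1)^5h\le n.\tag{3.1}$$
*For every deterministic algorithm making at most $Q-np$ queries, there is an instance with $\alpha\le1.1$ on which it returns a set with $F(S)>(2+\eta_k)L$.*

The plan is as follows. Every good solution, and every good packing, will have to follow a path of depth $k$ in a hidden tree. The paths are labelled by $m^k$ words, which represent increasing thresholds. The algorithm must in effect perform a binary search on these words, and each comparison will cost it $\Omega(np)$ queries.

**Proof of the Lemma.** Put $q=p-1-5k\ge p/2$, $g=(m+1)^4$ and $N=4gh$.

*The points.* There are $p$ disjoint *classes*, whose *ordinary* points are as follows.

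- The *state classes* are $C_0,\dots,C_k$, and their ordinary points are called *states*. The class $C_0$ has one state, the *root*. Each of the others has $N$ states.
- For each *level* $\ell=1,\dots,k$ there are four *choice classes*, divided into two *sides* of two classes each. Each choice class has $N$ points of each *rank* $1,\dots,m+1$. Points of rank at most $m$ are called *low*.
- There are $q$ *tail classes*, of $N$ points each. Their points are partitioned into $N$ *columns*, each containing one point of every tail class.

Every class except $C_0$ has one further point, its *guard*. The choice classes of level $\ell$ are *adjacent* to $C_{\ell-1}$ and $C_\ell$. The tail classes are adjacent to $C_k$.

The remaining points belong to no class. For each state $v$, and each class $K$ adjacent to the class of $v$, there is a *checker* $x(v,K)$. The number of points so far is at most
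$$p\big((m+1)N+1+2N\big)\le2p(m+1)N\le n/2,$$
by (3.1). We make the total up to $n$ with $M\ge n/2$ *testers*.

*The weights.* Assign a *tier* to each point by the following table.

| Points | Tier |
|---|---|
| low points of level $\ell$ | $3\ell-2$ |
| points of rank $m+1$ of level $\ell$ | $3\ell-1$ |
| states of $C_\ell$ | $3\ell$ |
| points of columns | $3k+1$ |
| guards | $3k+2$ |
| checkers and testers | $3k+3$ |

Let $\rho(v)=1+4\eta_0\,\mathrm{tier}(v)$, with an additional term $\eta_\ell8^i\le\eta_0$ if $v$ is a low point of level $\ell$ and rank $i$. Then $1\le\rho(v)\le1.1$.

*The distances.* For $u\ne v$ we shall set
$$d(u,v)=\tfrac12\gamma(u,v)(\rho(u)+\rho(v)),$$
where $\gamma$ is symmetric and $1\le\gamma\le3/2$. All these distances lie in $[1,2]$, so any such $\gamma$ gives a metric. Moreover,
$$2\lambda(u,v)=\gamma(u,v),\qquad w(v)d(u,v)=\gamma(u,v)\Big(1+\frac{\rho(u)-\rho(v)}{2\rho(v)}\Big).\tag{3.2}$$
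Call a pair *near* if $\gamma=1$, and *far* if $\gamma=3/2$. Say that $u$ *serves* $v$ if $w(v)d(u,v)<1+\eta_0$. If $u$ has a greater tier than $v$, then $\rho(u)-\rho(v)\ge3\eta_0$. Hence (3.2) shows that
$$u\text{ does not serve }v\text{ if }u\text{ is far from }v\text{ or has a greater tier.}\tag{3.3}$$

An adversary will *link* certain pairs while the algorithm runs. The values of $\gamma$ obey four rules.

(i) Two points of the same class are near. So are two points which belong to no class.

(ii) A state and an ordinary point of an adjacent class are far if linked, and near otherwise. Any other two points from different classes are far, unless they receive a value from (3.5) below.

(iii) The checker $x(v,K)$ is near to all points other than $v$ in the class of $v$. It is also near to those points of $K$ which are far from $v$. It is far from all other points of the classes.

(iv) A tester is near to all guards, and far from all ordinary points of state and choice classes. Its values with points of columns are decided by the adversary.

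*Expansions.* Some states of $C_\ell$ will be *labelled* by words of length $\ell$ over $\{1,\dots,m\}$. Initially only the root is labelled, by the empty word. Define
$$\theta(j_1\dots j_\ell)=1+\sum_{i=1}^{\ell}\eta_i8^{j_i-1}.$$
Since $m\ge2$, we have
$$\sum_{i=\ell+1}^{k}\eta_i8^{m-1}\le\eta_\ell/7\qquad(0\le\ell\le k).\tag{3.4}$$

To *expand* a state $v\in C_{\ell-1}$ with label $\pi$, where $1\le\ell\le k$, pick one point of each rank from each choice class of level $\ell$. These $4(m+1)$ points form the *cell* of $v$. Link them all to $v$. For two low points of the cell, in different classes and with ranks $i$ and $j$, set
$$\gamma=\begin{cases}\theta(\pi)&\text{if they are on the same side,}\\ \theta(\pi)+\eta_\ell8^{\max(i,j)}&\text{if they are on opposite sides.}\end{cases}\tag{3.5}$$
These values lie in $[1,1+2\eta_0]$.

A *selection* $Y$ consists of one point of the cell from each of the four classes. Each of the $g$ selections has a type and a letter $j(Y)$.

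- Type 1: $Y$ has two low points on some side. Put $j(Y)=1$.
- Type 2: $Y$ is not of type 1, and has no low point on some side. Put $j(Y)=m$.
- Type 3: $Y$ has exactly one low point on each side. Let $j(Y)$ be the larger of their ranks.

Complete the expansion by picking, for each $Y$, a separate state $s(Y)\in C_\ell$. Link it to the four points of $Y$, and label it by $\pi$ followed by $j(Y)$.

To expand a labelled state $v\in C_k$, pick a column, link its points to $v$, and give the column the label of $v$.

*The adversary.* When the algorithm has chosen $S$, we make it query all remaining pairs with an end in $S$. There are then at most $Q$ queries in all, and we may assume that none is repeated. Except for pairs between testers and columns, the adversary answers according to rules (i)–(iv) and the expansions made so far.

A *unit* is an ordinary point of a choice class, or a column, or a state together with its checkers. A unit is *busy* once $h$ queries have had an end in it. Two units have *met* if some query had an end in each.

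The adversary expands a labelled state $v$ immediately after the query which makes its unit busy. It picks the required points, or the column, one at a time, with the cell first. Each is taken from a unit which is not busy, has never been picked, and has met neither the unit of $v$ nor any point already picked for the cell of $v$.

Such a choice is always possible. At most $2Q/h\le2h$ units ever become busy, so there are at most $2h$ expansions. Each choice is made from a pool of $N$ units, and one expansion takes at most $g$ units from any pool. The unit of $v$, and each point of its cell, has met at most $h$ units. Thus the number of excluded units in a pool is at most
$$2h+2gh+(4m+5)h<4gh=N.$$
An expansion changes $\gamma$ only between units which have not met. This includes the changes caused by rule (iii), since a checker belongs to the unit of its state. Hence all earlier answers remain correct.

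The adversary also keeps an interval $U$ of words of length $k$, in lexicographic order. Initially $U$ contains all $m^k$ words. A query between a tester $x$ and a point of a column $Z$ is answered "far", unless it is the last of the $q$ pairs between $x$ and $Z$ to be queried. That last pair is answered "near", with one exception.

The exception concerns the last of all $Mq$ pairs between the testers and $Z$. We say that this query *finishes* $Z$. If $Z$ has a label $\xi$ at that moment, the adversary proceeds as follows.

- If $\xi\in U$, it replaces $U$ by a largest one of the two parts of $U$ lying before and after $\xi$.
- If $\xi$ now precedes $U$, it answers "far", and we call $Z$ *blocked*. Otherwise it answers "near".

A finished column is busy, so it cannot acquire a label later.

Since $Mq\ge np/4$, at most $k\log m$ columns are finished. Each reduces $|U|+1$ by a factor of at most 2. Hence $|U|+1\ge(m^k+1)/m^k>1$ throughout, and $U$ never becomes empty.

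At any stage, the answers extend to an instance by declaring all unqueried pairs between testers and columns to be near. Take this instance after the last query. Fix a word $\xi^*$ in the final interval $U$, and let $\theta^*=\theta(\xi^*)$. The construction has the following properties.

- A column is blocked if and only if some tester is far from all its points.
- The label of a blocked column precedes $\xi^*$.
- If a labelled column is finished and not blocked, its label follows $\xi^*$.

*Claim 1: $2L\le\theta^*$.*

Suppose that a set $I$ of $p+1$ points has $\gamma>\theta^*$ on all its pairs. It has no near pair. By (i), it consists of one point from each class and one point $x$ outside the classes. If $x=x(v,K)$, rule (iii) forces $I$ to contain $v$ and a point of $K$ near to $v$, which is impossible. So $x$ is a tester, and $I$ contains no guard.

The root is in $I$ and is labelled. Suppose the state $v\in I\cap C_{\ell-1}$ is labelled. The four choice points of $I$ at level $\ell$ must be linked to $v$. Thus $v$ has been expanded, and they form a selection $Y$ from its cell. The state in $I\cap C_\ell$ must be linked to all of $Y$, so it is $s(Y)$ and is labelled.

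By induction, the state in $I\cap C_k$ has a label $\xi$ formed from the letters of these selections. The tail points of $I$ are linked to this state, and so form its column. They are all far from $x$. Hence the column is blocked, and $\xi$ precedes $\xi^*$.

Let $\xi$ and $\xi^*$ first differ in position $\ell$, with common prefix $\pi$ and respective letters $j<j^*$. Since $j<m$, the selection in $I$ at level $\ell$ has type 1 or 3. By (3.5) it contains a pair with
$$\gamma\le\theta(\pi)+\eta_\ell8^{j}\le\theta(\pi)+\eta_\ell8^{j^*-1}\le\theta^*.$$
This contradiction proves Claim 1.

*Claim 2: $F(S)\ge\theta^*+\eta_k$.*

By (3.4), $\theta^*+\eta_k<1+\eta_0$. We may therefore assume that every point is served by a member of $S$. By (3.3), the root is served only by itself, and a guard only by points of its own class. Thus $S$ consists of exactly one point from each class.

Suppose $S$ contains a state $v$ and an ordinary point $u$ of an adjacent class $K$. Then
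$$u\text{ is linked to }v,\tag{3.6}$$
since otherwise $x(v,K)$ would be far from all of $S$.

We again proceed from the root. Suppose the point $v\in S\cap C_{\ell-1}$ is a labelled state. Its unit was not busy when it was labelled, and $v$ has now been in $n-1\ge h$ queries. So it has been expanded.

Consider a point of rank $m+1$ in the cell of $v$. Each member of $S$ outside the class of this point is far from it or has a greater tier. So it is served by the member of $S$ in its own class, which therefore is not a guard. This applies to all four classes, and (3.6) shows that $S$ contains a selection $Y$ from the cell.

Similarly, each member of $S$ outside $C_\ell$ is far from $s(Y)$ or has a greater tier. So the point of $S\cap C_\ell$ serves $s(Y)$, and is not a guard. By (3.6) it is linked to all of $Y$, and hence equals $s(Y)$.

By induction $S$ contains a labelled state of $C_k$, which has also been expanded. Let $Z$ be its column and $\xi$ its label. A point of $Z$ is far from every member of $S$ outside its class. Hence the tail points of $S$ are not guards, and by (3.6) they form $Z$. Since $Z\subseteq S$, this column is finished. All testers are far from $S\setminus Z$, so it is not blocked. Thus $\xi$ follows $\xi^*$.

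Let $\xi$ and $\xi^*$ first differ in position $\ell$, with common prefix $\pi$ and respective letters $j>j^*$. Since $j\ge2$, the selection $Y\subseteq S$ at level $\ell$ has type 2 or 3. Choose a point $u$ of rank $j-1$ in the same cell as follows.

- In type 2, take $u$ on a side where $Y$ has no low point.
- In type 3, let $z\in Y$ have rank $j$, and take $u$ in the other class on the side of $z$.

In either case the member of $S$ in the class of $u$ has rank $m+1$. By (3.3), the only members of $S$ which can serve $u$ are $z$ (in type 3) and a low point $y\in Y$ on the side opposite to $u$.

Write $\theta=\theta(\pi)$ and $\Delta=\eta_\ell8^{j-1}$. We have $\rho(z)-\rho(u)=7\Delta$, $\rho(y)-\rho(u)\ge-\Delta$ and $\theta+\Delta\le1.1$. Therefore (3.2) and (3.5) give
$$w(u)d(u,z)\ge\theta\,(1+7\Delta/2.2)\ge\theta+3\Delta,$$
$$w(u)d(u,y)\ge(\theta+\Delta)(1-\Delta/2)\ge\theta+\tfrac38\Delta.$$
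It follows that $F(S)\ge\theta+3\eta_\ell8^{j^*-1}$. On the other hand, (3.4) gives $\theta^*\le\theta+\eta_\ell8^{j^*-1}+\eta_\ell/7$. Hence $F(S)\ge\theta^*+\eta_\ell\ge\theta^*+\eta_k$, proving Claim 2.

Since $L\le\theta^*/2<1$, the two claims give $F(S)\ge2L+\eta_k>(2+\eta_k)L$. ∎

**Proof of Theorem 2.** For (a), take $k=\lfloor p/12\rfloor$ and $m=\lfloor n^{1/60}\rfloor$. Then $h=O(p\sqrt{n\log n})$. The left side of (3.1) is $O(n^{59/60}\sqrt{\log n})$, so (3.1) holds for large $n$. By the Lemma, the algorithm needs more than $Q-np=\Omega(np^2\log n)$ queries.

For (b), take $m=2$ and
$$k=\min\{\lfloor p/12\rfloor,\ \lfloor\tfrac1{15}\log(1/\varepsilon)\rfloor\}\ge8.$$
Neither parameter is larger than in (a), so (3.1) still holds. Also $\eta_k=64^{-k}/(300k)\ge2^{-15k}\ge\varepsilon$. By the Lemma, the algorithm needs more than $Q-np\ge npk/8$ queries. ∎

## 4. Comments and conclusions

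For equal weights, ratio 2 was obtained by Hochbaum and Shmoys [6], and in $O(np)$ steps by Gonzalez [5] and by Dyer and Frieze [3]. The last two arguments give $F(S)\le2L$. Theorems 1 and 2 show that, for $12\le p\le n^{1/5}$, the deterministic cost of this same guarantee rises to $\Theta(np^2\log n)$ once the weights may differ by ten per cent.

The closest earlier work on the weighted problem is Plesník's [10,11]. See also Pelegrín [9] for general metric spaces, and Bajpai et al. [1], who use the name *priority $k$-center*. Searching all the distances by repeated median selection gives the $O(n^2+np\log n)$ implementation mentioned in Section 1. Ebbens et al. [4] carry this out for the related individually fair problem. Simulating a test at an unknown threshold, and resolving its comparisons in batches, is Megiddo's parametric search [8]. What Section 2 adds is the choice of batches, which bounds the number of rounds by both $p$ and $\lceil n/B\rceil$.

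The heuristic uses only points of $V$ and distances between them. Its guarantee therefore holds whether the optimal centres range over $V$ or over $X$. The final set $I$ is a certificate, from which the guarantee can be verified in $O(np)$ steps. Unlike the solutions in [3], those produced for successive values of $p$ need not be nested.

The bound in Theorem 1 does not depend on the precision of the data. If all weights and distances are integers at most $W$, bisection over integer thresholds gives ratio 2 in $O(np\log(2W))$ steps, which is preferable for small $W$. The instances behind Theorem 2(a) accordingly use very long numbers. Those behind Theorem 2(b) use rationals of $O(k)$ bits.

We have not determined whether Theorem 1 is optimal for large $p$, or whether randomization helps. It also remains open whether $F(S)\le2F_0$ can be guaranteed in $O(np)$ steps. By Theorem 2, a deterministic method which does so would have to be analysed against a stronger lower bound than $L$.
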